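# Minimax Prediction in Exponential Families of Finite Markov Chains: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the prediction of a stationary finite Markov chain whose transition matrix belongs to a given family of irreducible matrices. The loss is the relative entropy, and no bound on the mixing time is assumed. We show that, for every exponential family of transition matrices of positive dimension, the minimax risk has exactly one of the orders $1/n$, $(\log\log n)/n$ and $(\log n)/n$. The same holds for every infinite family that is definable by polynomials, restricted analytic functions and real powers. Without this definability condition, curved exponential families can have intermediate orders. For an exponential family, the order is determined by the potential function, through a comparison of the Fisher length with the relative Rényi entropy. In particular, every one-parameter exponential family has the order $1/n$. For the family of all transition matrices with a given irreducible support, we read off the order from the cycles of the support.

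**Keywords:** exponential family, curved exponential family, minimax risk, potential function, relative Rényi entropy, o-minimal structure.

## 1. Introduction

Exponential families of transition matrices were introduced by Nakagawa and Kanaya [11] and Nagaoka [10]. Hayashi and Watanabe [7] developed their estimation theory. They gave asymptotically efficient estimators for exponential and curved exponential families, and expressed the Cramér–Rao bound by the potential function. Thus, at each fixed parameter, the mean square error has the order $1/n$, as for independent observations.

This conclusion is not uniform in the parameter, because one family can contain chains that mix arbitrarily slowly. A loss that remains meaningful for such chains is the relative entropy between the true and the estimated distribution of the next state. Under this loss, the minimax risk is known to have the order $(\log\log n)/n$ for the family of all two-state chains [4]. It has the order $(\log n)/n$ for the family of all chains on $k\ge3$ states [5]. Neither factor is visible in the Cramér–Rao bound, and the proofs are specific to these families. Two problems therefore arise:

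1. to find all the orders that the minimax risk of an exponential or curved exponential family can have;
2. to determine the order from the geometry of the family.

We answer both problems for exponential families, and the first one for a large class of curved families. We always assume that the state space is finite and that the chain is irreducible and stationary. Orders are determined up to constants that depend on the family.

We first bound the risk of an arbitrary family from both sides by one counting function. It counts the behaviours that remain possible at a rarely visited state after the rest of the chain has been learned. For a definable family, this count is bounded, or it is between two powers of $\log n$, or it is between two powers of $n$. This gives the three orders. For an exponential family, we then translate the alternatives into properties of the potential function.

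Section 2 states the results. Section 3 collects facts on excursions, and Section 4 proves the bounds for an arbitrary family. Section 5 proves the trichotomy. Section 6 treats the potential function, and Section 7 treats examples. The appendix describes the relation with earlier work.

## 2. Summary of results

Let $\mathcal X$ have $k\ge2$ elements. For an irreducible transition matrix $W(x|x')$ on $\mathcal X$, we write $W_i:=W(\cdot|i)$ and denote the stationary distribution by $\pi=\pi_W$. For distributions, $D$ is the relative entropy, $\mathrm{TV}$ is the total variation distance, and $h^2(P,P'):=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. We use the inequalities $\mathrm{TV}\le h$ and $h^2\le\min(D,2\,\mathrm{TV})$, and the subadditivity of $h^2$ under products.

A *family* $\mathcal M$ is a set of irreducible transition matrices on $\mathcal X$. Its minimax prediction risk is

$$
R_n=R_n(\mathcal M):=\inf_{\hat P}\ \sup_{W\in\mathcal M}\ \mathsf E_W\,D\big(W_{X_n}\,\big\|\,\hat P(\cdot|X_0^n)\big),
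\tag{2.1}
$$

where $X_0^n=(X_0,\dots,X_n)$ is the stationary chain with matrix $W$. By stationarity, $R_n$ is non-increasing.

Take an irreducible $W$ and a generator $g:\mathcal X^2\to\mathbb R^d$ with $d\ge1$. We assume that no non-zero linear combination of the components of $g$ has the form $f(x)-f(x')+c$ on the support of $W$. The *potential function* $\phi(\theta)$ is the logarithm of the Perron–Frobenius eigenvalue of $W(x|x')e^{\theta\cdot g(x,x')}$. Dividing this matrix by $e^{\phi(\theta)}$ and conjugating it by a positive diagonal matrix gives a transition matrix $W_\theta$. The *exponential family* is $\mathcal E=\{W_\theta:\theta\in\mathbb R^d\}$, and a *curved exponential family* is a smooth subfamily of it.

By [7, Sections 4 and 5], the map $\theta\mapsto W_\theta$ is injective, the Hessian $\phi''$ is positive definite, and

$$
D(W_\theta\|W_{\theta'}):=\sum_i\pi_{W_\theta}(i)D(W_{\theta,i}\|W_{\theta',i})=\phi(\theta')-\phi(\theta)-\nabla\phi(\theta)\cdot(\theta'-\theta),
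\tag{2.2}
$$

$$
D_{1/2}(W_\theta\|W_{\theta'}):=-2\log\rho=\phi(\theta)+\phi(\theta')-2\phi\big(\tfrac{\theta+\theta'}2\big).
\tag{2.3}
$$

Here $\rho$ is the Perron–Frobenius eigenvalue of the matrix with entries $\sqrt{W_\theta(x|x')W_{\theta'}(x|x')}$. Expanding (2.2) to the second order gives the Fisher metric

$$
ds^2=d\theta^T\phi''(\theta)\,d\theta=4\sum_i\pi(i)\,\big|d\sqrt{W_i}\big|^2 .
\tag{2.4}
$$

We denote the length of a curve in this metric by $\mathrm{Len}$.

### 2.1. The three types

We call a set or a function *tame* when it is definable in the structure $\mathbb R^{\mathbb R}_{\rm an}$ of [9]. This means that it has a first-order description in terms of polynomials, restrictions of analytic functions to compact boxes, and powers $x^r$ with fixed real exponents.

Every exponential family is tame. Indeed, $e^{\theta\cdot g}$ is a product of powers of the variables $z_a=e^{\theta^a}$, and the Perron–Frobenius normalization is semialgebraic. Every subfamily defined by finitely many polynomial equations and inequalities in $z$, in the matrix entries and in the expectation parameter $\nabla\phi$ is also tame. This covers mixture families, reversible chains and bi-stochastic matrices.

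**Theorem 2.1.** *An infinite tame family has exactly one of the following types:*

$$
\text{(I)}\ \ R_n\asymp\frac1n,\qquad \text{(II)}\ \ R_n\asymp\frac{\log\log n}{n},\qquad \text{(III)}\ \ R_n\asymp\frac{\log n}{n}.
$$

*If the family is semialgebraic with rational coefficients, its type can be computed from its defining formula.*

The last statement applies to every exponential family with rational $W$ and integer-valued $g$. An explicit criterion for the type is given in Proposition 5.2.

### 2.2. The type and the potential function

A *shrinking family of curves* in $\mathcal E$ consists of $C^1$ curves $\gamma_\varepsilon:[0,1]\to\mathbb R^d$, $0<\varepsilon<\varepsilon_0$, with two properties. The coordinatewise exponential of $\gamma_\varepsilon(t)$ is a tame function of $(\varepsilon,t)$, and the divergence (2.3) between any two points of $\gamma_\varepsilon$ is at most $\varepsilon$.

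**Theorem 2.2.** *Let $\mathcal E$ be an exponential family.*

1. *It has type (I) if and only if every shrinking family satisfies $\mathrm{Len}(\gamma_\varepsilon)=O(\sqrt\varepsilon)$ as $\varepsilon\to0$.*
2. *It has type (III) if and only if some shrinking family satisfies $\mathrm{Len}(\gamma_\varepsilon)\ge\varepsilon^{1/2-c}$ for some $c>0$ and all small $\varepsilon$.*

*In particular, the type depends only on the potential function.*

**Corollary 2.3.** *Every one-parameter exponential family has type (I). All three types occur among two-parameter exponential families.*

### 2.3. Prescribed support and intermediate orders

Let $G$ be a strongly connected directed graph on $\mathcal X$ that is not a single cycle. Loops are allowed and count as cycles. The transition matrices with support $G$ form an exponential family $\mathcal W_G$ [7, 10].

**Theorem 2.4.** *The family $\mathcal W_G$ has type (I) if $G$ has no two vertex-disjoint cycles. It has type (III) if some cycle is vertex-disjoint from a strongly connected subgraph with more edges than vertices. Otherwise it has type (II).*

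For example, renewal chains with bounded gaps have type (I). A directed cycle of any length $k\ge2$ with a loop at each vertex gives type (II).

Tameness cannot be removed from Theorem 2.1.

**Proposition 2.5.** *Let $f$ be smooth and non-decreasing on $[1,\infty)$, with $f(1)=0$ and with $f(x)-\frac12\log x$ non-increasing. Then there is a two-parameter curved exponential family on three states with $R_n\asymp(1+f(n))/n$.*

## 3. Excursions

In Sections 3 and 4, $C$ denotes positive constants that depend only on $k$.

Fix a base state $o$. An *excursion* is a path from $o$ up to its first return to $o$. Its law is denoted by $Q_W=Q_W^o$. Successive excursions are independent and have mean length $1/\pi(o)$.

For $j\ne o$, let $p_j=p_j(W)$ be the probability that an excursion visits $j$. Let $q_j=q_j(W)$ be the probability that the chain started at $j$ reaches $o$ before it returns to $j$. Put $p_o=q_o=1$.

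The number of visits to $j$ in one excursion is zero with probability $1-p_j$, and is otherwise geometric with mean $1/q_j$. Its second moment is at most $2p_j/q_j^2$, and its mean is

$$
p_j/q_j=\pi(j)/\pi(o).
\tag{3.1}
$$

Hence, from any starting state, the expected number of visits to $j$ in $n$ consecutive times is at most

$$
m_j:=(1+np_j)/q_j .
\tag{3.2}
$$

**Lemma 3.1.** *Let $W,V$ be irreducible and let $o\in A\subset\mathcal X$. Let $\tilde Q_W$ be the law of an excursion that is stopped as soon as it leaves $A$. Then, with $p_i,q_i$ computed for $W$,*

$$
D(\tilde Q_W\|\tilde Q_V)\le\sum_{i\in A}\frac{p_i}{q_i}D(W_i\|V_i),
\tag{3.3}
$$

$$
h^2(Q_W,Q_V)\le3h^2(\tilde Q_W,\tilde Q_V)+3\sum_{j\notin A}p_j .
\tag{3.4}
$$

*For $A=\mathcal X$, (3.3) is an equality.*

*Proof.* By the chain rule, the left side of (3.3) is the sum of the terms $D(W_i\|V_i)$, each weighted by the expected number of transitions out of $i$ before stopping. This gives (3.3) and the case of equality.

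Let $e_W,e_V$ be the probabilities that an excursion leaves $A$, and put $\tilde h:=h(\tilde Q_W,\tilde Q_V)$. Stopping does not affect the excursions that stay in $A$, so $h^2(Q_W,Q_V)\le\tilde h^2+e_W+e_V$. Now use $\sqrt{e_V}\le\sqrt{e_W}+\tilde h$ and $e_W\le\sum_{j\notin A}p_j$. $\square$

The states that follow the successive visits to $i$ are independent with law $W_i$. We call them the *successors* of $i$. Let $V_i^{(t)}(x):=(1+t_x)/(t+k)$, where $t_x$ counts $x$ among the first $t$ successors.

**Lemma 3.2.** *Start the chain at $o$. Let $r\ge1$ be an integer, let $\ell\ge1$, and put $\mu:=rp_i/q_i$. With probability at least $1-8/(rp_i)-(8k+1)/\ell$, both of the following hold.*

1. *The number of visits to $i$ in the first $r$ excursions lies in $[\mu/2,\ell\mu]$.*
2. *$D(W_i\|V_i^{(t)})\le\ell/\mu$ for every $t\in\{1,2,4,\dots\}$ with $t\ge\mu/4$.*

*Proof.* By the inequalities of Chebyshev and Markov, the first statement fails with probability at most $8/(rp_i)+1/\ell$.

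Since $\mathsf E(1+t_x)^{-1}\le((t+1)W(x|i))^{-1}$, Jensen's inequality gives
$$\mathsf E\,D(W_i\|V_i^{(t)})\le\log\frac{t+k}{t+1}\le \frac kt.$$
So the second statement fails with probability at most $\sum_t k\mu/(t\ell)\le8k/\ell$. $\square$

For a distribution $P$ on $\mathcal X$ and $\delta>0$, the *$\delta$-rounding* of $P$ is the distribution $U$ proportional to $\tilde U(x):=(\delta\lceil\sqrt{P(x)}/\delta\rceil)^2$.

**Lemma 3.3.** *The $\delta$-rounding satisfies $D(P\|U)\le3k\delta^2$.*

*Proof.* For $0\le y\le1$, the inequality $\log y\le y-1$ gives $2y^2\log y-y^2+1\le3(1-y)^2$. Since $\tilde U\ge P$,
$$D(P\|U)\le\sum_x\Big(P\log\frac P{\tilde U}-P+\tilde U\Big)\le3\sum_x\big(\sqrt{\tilde U}-\sqrt P\big)^2\le3k\delta^2 .\qquad\square$$

## 4. Risk bounds for an arbitrary family

### 4.1. Labels of rare states

Let $n,L\ge1$ be real numbers, let $o,j\in\mathcal X$, and let $V$ be any irreducible transition matrix. Define

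$$
\mathcal B(n,L,o,j,V):=\Big\{W\in\mathcal M:\ \pi_W(o)\ge\frac1L,\ \ h^2(Q_W,Q_V)\le\frac Ln,\ \ \frac1{Ln}\le p_j(W)\le\frac Ln\Big\}.
$$

The matrices in this set are hard to distinguish from a small multiple of $n$ excursions, and they need about $n$ excursions to reach $j$. Once $j$ is reached, it is visited about $1/q_j$ times. These visits reveal the order of $q_j$, and they reveal $\sqrt{W_j}$ with accuracy $\sqrt{q_j}$.

Accordingly, we define the *label* of $W$ as

$$
\big(s,(y_x)_{x\in\mathcal X}\big),\qquad s:=\lceil\log_4(1/q_j)\rceil,\qquad y_x:=\big\lceil2^s\sqrt{W(x|j)}\big\rceil .
$$

Let $\Gamma(n,L)$ be the maximum, over $o,j,V$, of the number of distinct labels in $\mathcal B(n,L,o,j,V)$. On this set, (3.1) gives $1/q_j\le L^2n$. Hence

$$
\Gamma(n,L)\le(CL^2n)^{k+1}.
\tag{4.1}
$$

**Theorem 4.1.** *Every family and every integer $n\ge1$ satisfy*

$$
nR_{2n}\le C\sum_{L\in\{1,2,4,\dots\}}L^{-1/4}\log\big(2+\Gamma(n,L)\big).
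\tag{4.2}
$$

*Moreover, for every integer $L\ge1$,*

$$
20L^2n\,R_{\lfloor n/(400L)\rfloor}\ge\frac1{2L}\log\big(2+\Gamma(n,L)\big)-C .
\tag{4.3}
$$

### 4.2. Proof of the upper bound

*Step 1: a preliminary estimate.* Take $o:=X_0$ as the base state. Let $N_i$ be the number of visits to $i$ at times $0,\dots,n-1$. Put $V_i:=V_i^{(t)}$, where $t$ is the largest power of two not exceeding $N_i$. If $N_i=0$, let $V_i$ be uniform. Then $V$ is a positive transition matrix computed from $X_0^n$.

We call $X_0^n$ *$L$-good* for $W$ when

- (a) $\pi_W(o)\ge1/L$;
- (b) $h^2(Q_W,Q_V)\le L/n$;
- (c) $N_i\ge m_i/L$ and $N_i\,h^2(W_i,V_i)\le L$ for every $i$ with $np_i>L$.

These conditions become weaker as $L$ grows. We claim that

$$
\mathsf P_W(X_0^n\text{ is not $L$-good})\le CL^{-1/4}.
\tag{4.4}
$$

We may assume that $L=15k\ell^4$ with $\ell\ge1$. The event $\pi(X_0)<1/\ell$ has probability at most $k/\ell$, so we condition on $X_0=o$ with $\pi(o)\ge1/\ell$. If $n\le\ell^3$, then (b) is trivial and (c) is vacuous.

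Otherwise put $r:=\lfloor n/\ell^2\rfloor\ge n/(2\ell^2)$ and $A:=\{i:np_i>\ell^3\}$. This set contains $o$. The first $r$ excursions have mean total length at most $n/\ell$. So they end by time $n$, except with probability at most $1/\ell$.

For $i\in A$ we have $rp_i\ge\ell/2$ and $rp_i/q_i\ge m_i/(4\ell^2)$. We apply Lemma 3.2, and Markov's inequality with (3.2). Outside an event of probability at most $C/\ell$, every $i\in A$ satisfies

$$
\frac{m_i}{8\ell^2}\le N_i\le\ell m_i,\qquad D(W_i\|V_i)\le\frac{4\ell^3}{m_i}.
$$

These inequalities imply (c). Since $p_i/q_i\le m_i/n$, Lemma 3.1 gives $h^2(Q_W,Q_V)\le15k\ell^3/n$, which implies (b). This proves (4.4).

*Step 2: lists of candidates.* For each state $j$ and each $L\in\{1,2,4,\dots\}$, let $\mathcal U_{j,L}$ consist of the uniform distribution and of the following distributions:

- if $N_j\ge1$, the $(LN_j)^{-1/2}$-roundings of all $P$ with $N_jh^2(P,V_j)\le L$;
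- the $(2^{-s}/L)$-roundings of $W'_j$ for all $W'\in\mathcal B(n,L,o,j,V)$, where $s$ is the first entry of the label of $W'$.

This list depends only on $X_0^n$ and $\mathcal M$. Its size is at most $1+(2L+1)^k+L^k\Gamma(n,L)$. Define a prior $\omega_j$ by choosing $L$ with probability $1/(2L)$ and then choosing a uniform element of $\mathcal U_{j,L}$.

For the true matrix $W$, let $L_j$ be the least power of two $L$ such that $X_0^n$ is $L$-good and $np_j\ge1/L$. Then $\mathcal U_{j,L_j}$ contains an element $U_j$ with

$$
m_jD(W_j\|U_j)\le6k .
\tag{4.5}
$$

If $np_j>L_j$, this follows from (c) and Lemma 3.3, using a rounding of the first kind. If $np_j\le L_j$, then $W\in\mathcal B(n,L_j,o,j,V)$ and $m_j\le2L_j4^s$, so a rounding of the second kind works.

*Step 3: sequential prediction.* Consider a time $t$ with $n\le t<2n$ and $X_t=j$. We predict $X_{t+1}$ by the Bayes predictive distribution $\hat P_t$ for the prior $\omega_j$, given the successors of $j$ observed since time $n$.

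Let $F_j$ be the event that $j$ is visited at one of these times, and let $\xi_1,\xi_2,\dots$ be the successors of these visits. The total excess logarithmic loss at $j$ is

$$
\log\frac{\prod_aW_j(\xi_a)}{\sum_U\omega_j(U)\prod_aU(\xi_a)}\le1_{F_j}\log\frac1{\omega_j(U_j)}+\sum_a\log\frac{W_j(\xi_a)}{U_j(\xi_a)} .
$$

Given $X_0^n$, the last sum has expectation at most $6k$, by (3.2) and (4.5).

Given $X_0=o$, the event $F_j$ requires one of the first $2n$ excursions to visit $j$, so it has probability at most $2np_j$. Together with (4.4), this gives
$$\mathsf P_W(F_j,\ L_j>L)\le CL^{-1/4}+2/L.$$
Also $1/\omega_j(U_j)\le2L_j|\mathcal U_{j,L_j}|$. Summing over the values of $L_j$ and over $j$, we find that $\sum_{t=n}^{2n-1}\mathsf E_WD(W_{X_t}\|\hat P_t)$ is at most the right side of (4.2).

*Step 4: averaging.* Given $X_0^{2n}$, apply the rule $\hat P_t$ to the last $t+1$ observations, and average the results over $n\le t<2n$. By convexity and stationarity, the risk of this predictor is at most $1/n$ times the sum in Step 3. This proves (4.2). $\square$

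### 4.3. Proof of the lower bound

Fix $o,j,V$ attaining $\Gamma=\Gamma(n,L)$, and choose one matrix in $\mathcal B(n,L,o,j,V)$ for each label. We may assume that $\Gamma$ exceeds a large constant depending on $k$. In particular $j\ne o$. Put $a:=\lfloor n/(400L)\rfloor$ and $b:=20L^2n$.

*Step 1: a short list of labels.* Let $\sigma$ be the first visit to $j$ at or after time $a$, and let $\tau$ be the first visit to $o$ after $\sigma$. Let $T$ be the number of visits to $j$ in $[\sigma,\tau)$. Let $\hat W^{(s)}$ be the empirical distribution of the first $\lceil4^s/40\rceil$ successors of $j$ from time $\sigma$ on.

If $\tau>b$, let $\mathcal L$ be empty. Otherwise, let $\mathcal L$ consist of all non-negative integer vectors $(s,(y_x))$ with

$$
4^s/40<T\le10\cdot4^s,\qquad\Big|y_x-2^s\sqrt{\hat W^{(s)}(x)}\Big|\le20\sqrt k+1\quad(x\in\mathcal X).
$$

The list $\mathcal L$ is a function of $X_0^b$, and it has at most $C_1:=5(40\sqrt k+3)^k$ elements.

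*Step 2: an event of fixed probability.* Let $P_{W,o}$ be the law of the chain started at $o$. For each chosen $W$, put

$$
E_W:=\{X_0=o,\ \ P_{W,o}(X_0^a)\le2P_{V,o}(X_0^a),\ \ \text{the label of $W$ belongs to }\mathcal L\}.
$$

Let $s$ be the first entry of the label of $W$, so that $1\le4^sq_j<4$. Under $P_{W,o}$, each of the following five events has probability at most $1/10$.

1. *The likelihood inequality in $E_W$ fails.* The path $X_0^a$ is a function of $a$ excursions. So its two laws satisfy $\mathrm{TV}\le\sqrt{aL/n}\le1/20$, and the probability of failure is at most $2\,\mathrm{TV}$.
2. *$\tau>b$.* Consider the first excursion with index greater than $a$ that visits $j$. Its index has mean $a+1/p_j\le2Ln$, and it ends no earlier than $\tau$. By Wald's identity, $\mathsf E\tau\le2L^2n$.
3. *$T\le4^s/40$.* The variable $T$ is geometric with mean $1/q_j$, so $\mathsf P(T\le t)\le tq_j$.
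4. *$T>10\cdot4^s$.* This follows from Markov's inequality.
5. *$h^2(\hat W^{(s)},W_j)>400k\,4^{-s}$.* An empirical distribution from $t$ samples satisfies $\mathsf Eh^2\le k/t$.

If none of them occurs, then $E_W$ occurs. Hence the stationary law satisfies $\mathsf P_W(E_W)\ge1/(2L)$.

*Step 3: comparison.* Take a predictor based on $X_0^a$ with worst-case risk $R$. Apply it to the last $a+1$ observations at each of the times $a,\dots,b-1$. This defines a conditional law $\hat P$ of $X_{a+1}^b$ given $X_0^a$.

Let $\mathsf P'_W$ be the law that draws $X_0^a$ from $\mathsf P_W$ and continues with $\hat P$. Let $\mathsf P'$ be the law that draws $X_0^a$ from $P_{V,o}$ and continues with $\hat P$. By the definition of $E_W$,

$$
\sum_W\mathsf P'_W(E_W)\le2\sum_W\mathsf P'(\text{the label of $W$ belongs to }\mathcal L)\le2C_1 .
$$

So some $W$ has $\mathsf P'_W(E_W)\le2C_1/\Gamma$. For this $W$, the chain rule, stationarity and the data processing inequality give

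$$
bR\ge D(\mathsf P_W\|\mathsf P'_W)\ge\mathsf P_W(E_W)\log\frac1{\mathsf P'_W(E_W)}-\log2\ge\frac1{2L}\log\frac{\Gamma}{2C_1}-\log2 .
$$

This proves (4.3). $\square$

## 5. Tame families

From now on, constants may depend on the family. We use the following facts [1, 3, 8, 9].

- **(T1)** In a tame family of subsets of $\mathbb R$, each set is a union of a uniformly bounded number of points and intervals. In a tame family of functions of one variable, each function is $C^1$ and monotone on the pieces of a partition with a uniformly bounded number of pieces.
- **(T2)** A tame family of non-empty sets has a tame selection. An infinite tame set contains a non-constant continuous arc.
- **(T3)** A tame function on a half-line is eventually zero or is asymptotic to $cx^r$, with $c\ne0$ and $r\in\mathbb R$.

Fact (T1) also holds in the larger structure $\mathbb R_{\rm an,exp}$, which contains the unrestricted exponential function [2].

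**Lemma 5.1.** *If $\mathcal M$ contains a non-constant continuous arc of matrices with a common support, then $R_n\ge c/n$ for some $c>0$ and all large $n$.*

*Proof.* We take the arc to be compact, so that the non-zero entries and the stationary probabilities are bounded below on it. Choose two of its points $W,W'$ whose largest entrywise difference is $\delta/\sqrt n$. Let this difference be attained in $W_i-W'_i$.

The laws of $X_0^n$ under $W$ and $W'$ have relative entropy $O(\delta^2)$. For a small fixed $\delta$, their minimum therefore gives mass at least $\pi_W(i)/2$ to the event $X_n=i$. Finally, every distribution $P$ satisfies
$$D(W_i\|P)+D(W_i'\|P)\ge\tfrac12h^2(W_i,W'_i)\ge\frac{\delta^2}{8n}.\qquad\square$$

For $\mathcal B=\mathcal B(n,L,o,j,V)$, a real number $t\ge1$ and a state $x$, consider the subsets of the real line

$$
Y:=\{1/q_j(W):W\in\mathcal B\},\qquad Z:=\Big\{\sqrt{t\,W(x|j)}:W\in\mathcal B,\ \frac t4<\frac1{q_j(W)}\le t\Big\}.
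$$

Let $u(n,L)$ be the supremum of the ratios $b/a$ over all intervals $[a,b]\subset Y$. Let $w(n,L)$ be the supremum of the lengths of the intervals contained in $Z$. Both suprema also run over $o,j,V,t,x$. If there is no such interval, we put $u=1$ and $w=0$, respectively.

Both functions are non-decreasing in $L$, and they satisfy $u\le L^2n$ and $w\le2L\sqrt n$.

**Proposition 5.2.** *An infinite tame family has*

- *type (III) if $w(\cdot,L)$ is unbounded for some $L$;*
- *type (II) if $w(\cdot,L)$ is bounded for every $L$ and $u(\cdot,L)$ is unbounded for some $L$;*
- *type (I) if both functions are bounded for every $L$.*

*Proof.* The quantities $\pi_W$, $p_j$ and $q_j$ are rational functions of $W$. The affinity $\sum\sqrt{Q_WQ_V}$ is obtained by summing a geometric series of a submatrix of $(\sqrt{W(x|x')V(x|x')})$, so it is semialgebraic in $(W,V)$. Thus the sets $Y$ and $Z$ form tame families, and $u$ and $w$ are tame functions.

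By (T1), each set $Y$ or $Z$ has at most $K$ connected components, where $K$ does not depend on any of the parameters. Hence the entry $s$ of a label takes at most $K(2+\log_4u)$ values. For each $s$, the choice $t=4^s$ shows that each entry $y_x$ takes at most $K(2+w)$ values.

Conversely, one label confines $1/q_j$ to an interval of ratio $4$. If $1/q_j>t/4$, it also confines $\sqrt{tW(x|j)}$ to an interval of length at most $2$. Therefore

$$
\max\big(\log_4u,\ w/2\big)\le\Gamma\le K^{k+1}(2+\log_4u)(2+w)^k .
\tag{5.1}
$$

Suppose that $w(\cdot,L)$ is unbounded for some $L$, which we may take to be an integer. By (T3), $w(n,L)\ge n^r$ for some $r>0$ and all large $n$. Then (4.3) and (5.1) give $nR_n\ge c\log n$. The reverse bound follows from (4.1) and (4.2).

Otherwise, $\sup_nw(n,L)$ is a finite, tame and non-decreasing function of $L$. By (T3), it is at most $CL^C$. So (5.1) gives
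$$\log(2+\Gamma(n,L))\le C\log(2L)+\log\log(4L^2n),$$
and (4.2) yields $nR_n=O(\log\log n)$. If some $u(\cdot,L)$ is unbounded, then $u(n,L)\ge n^r$ for some $r>0$ and all large $n$. Hence $\Gamma(n,L)\ge c\log n$, and (4.3) gives type (II).

In the remaining case, the same argument gives $\sup_nu(n,L)\le CL^C$. Then (4.2) yields $nR_n=O(1)$. Infinitely many members of $\mathcal M$ share one support, so (T2) and Lemma 5.1 give the lower bound. $\square$

*Proof of Theorem 2.1.* The three cases of Proposition 5.2 are exhaustive. For a semialgebraic family with rational coefficients, each case is a first-order sentence about the real field. Such sentences are decidable [12]. $\square$

## 6. Exponential families and the potential function

In this section $\mathcal M=\mathcal E$, so all the matrices have the same support. By Lemma 3.1 and (3.1),

$$
D(Q_W\|Q_{W'})=D(W\|W')/\pi_W(o).
\tag{6.1}
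$$

### 6.1. Long curves

**Lemma 6.1.** *If $h^2(Q_W,Q_{W'})\le1$, then $D_{1/2}(W\|W')\le2h^2(Q_W,Q_{W'})$.*

*Proof.* Let $\rho\le1$ be as in (2.3), and let $|e|\ge1$ be the length of an excursion $e$. The Perron–Frobenius normalization of $(\sqrt{W(x|x')W'(x|x')})$ is a recurrent chain. Hence
$$\sum_e\sqrt{Q_W(e)Q_{W'}(e)}\,\rho^{-|e|}=1.$$
It follows that $\rho\ge\sum_e\sqrt{Q_W(e)Q_{W'}(e)}=1-h^2/2$, which gives the claim. $\square$

**Lemma 6.2.** *In type (III), some shrinking family satisfies $\mathrm{Len}(\gamma_\varepsilon)\ge\varepsilon^{1/2-c}$. In type (II), some shrinking family satisfies $\mathrm{Len}(\gamma_\varepsilon)\ge c\sqrt\varepsilon\log(1/\varepsilon)$. Here $c>0$ and $\varepsilon$ is small.*

*Proof.* For fixed $L$ and large $n$, Lemma 6.1 shows that any two points of a set $\mathcal B(n,L,o,j,V)$ satisfy $D_{1/2}\le\varepsilon:=8L/n$.

In type (III), there are $L$ and $r>0$ such that, for every large $n$, some set $Z$ contains an interval of length $n^r$. By (T2), we can select $o,j,V,t,x$ and this interval as tame functions of $n$. We can also select, tamely, a parameter $e^\theta$ above each point of the interval. By (T1), this selection is $C^1$ on a closed subinterval of length at least $cn^r$, which we again choose tamely. After reparametrization we obtain a shrinking family.

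On these curves, (3.1) gives $\pi(j)\ge t/(4L^2n)$. By (2.4), their length is at least $cn^r/(L\sqrt n)$.

In type (II), we apply the same selection to an interval of ratio $n^r$ in a set $Y$. This gives curves along which $\log q_j$ changes by at least $c\log n$. The number of visits to $j$ is a function of the excursion, so (6.1) gives
$$D(W\|W')\ge\pi(o)\,p_j\,D\big(\mathrm{Geom}(q_j)\,\|\,\mathrm{Geom}(q_j')\big).$$
The geometric law has Fisher information $1/(q^2(1-q))$. Hence $ds^2\ge(d\log q_j)^2/(L^2n)$, and the length is at least $c\log n/(L\sqrt n)$. $\square$

### 6.2. Upper bound on the length

**Lemma 6.3.** *Assume that $w(\cdot,4k)$ is bounded. Let $\gamma$ be a $C^1$ arc in $\mathcal E$ on which $\pi(o)\ge1/k$. Assume that all the functions $W(x|i)$, $p_i$, $q_i$ are monotone on $\gamma$, and that the ordering of the $p_i$ does not change. Let $\delta>0$ bound $h(Q_W,Q_{W'})$ for all $W,W'$ on $\gamma$, and put*
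$$M:=2+\sup_{W\in\gamma}\max_j\ \log_4u\big(1/p_j(W),4k\big).$$
*Then $\mathrm{Len}(\gamma)\le CM^k\delta$, where $C$ depends only on $\mathcal E$.*

*Proof.* We may assume that the arc is compact. Put $C_0:=32000$. After at most $k$ cuts, each $p_i$ stays on one side of $C_0\delta^2$. Number the states so that $o=1$ and $p_1\ge p_2\ge\dots\ge p_k$. Put
$$\Lambda_i:=\int_\gamma\sqrt{p_i/q_i}\ \big|d\sqrt{W_i}\big| .$$
By (2.4) and (3.1), $\mathrm{Len}(\gamma)\le2\sum_i\Lambda_i$. So it suffices to prove that

$$
\Lambda_j\le CM\Big(\delta+\sum_{i<j}\Lambda_i\Big)\qquad(1\le j\le k).
\tag{6.2}
$$

*Case 1: $p_j\ge C_0\delta^2$.* Let $r:=\lfloor1/(100\delta^2)\rfloor\ge1/(200\delta^2)$. For any two points of $\gamma$, the laws of $r$ excursions satisfy $\mathrm{TV}\le1/10$.

Let $N$ be the number of visits to $j$ in these excursions. Let $V_j:=V_j^{(t)}$, where $t$ is the largest power of two not exceeding $N$. Apply Lemma 3.2 with $\ell=20(8k+1)$ and $\mu_W=rp_j(W)/q_j(W)$. Under $W$, the event
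$$\mu_W/2\le N\le\ell\mu_W,\qquad h^2(W_j,V_j)\le\ell/\mu_W$$
has probability at least $9/10$.

The events belonging to any two points $W,W'$ of $\gamma$ therefore intersect. It follows that $\mu_{W'}\le2\ell\mu_W$ for all such pairs, and that $h(W_j,W_j')\le C/\sqrt{\mu_W}$. Since the entries are monotone, we obtain $\Lambda_j\le C/\sqrt r\le C\delta$.

*Case 2: $p_j\le C_0\delta^2$.* If $j=o$, monotonicity gives $\Lambda_j\le k\le C\delta$. So let $j>1$, and define a measure on $\gamma$ by
$$d\nu:=\sum_{i<j}d\Lambda_i+\big|d\sqrt{p_j}\big| .$$
Cut $\gamma$ into consecutive subarcs of $\nu$-measure $\sqrt p/2$, where $p$ is the value of $p_j$ at the initial point $W'$ of the subarc. The last subarc may have smaller measure. There are finitely many subarcs, because $p_j$ is bounded below on $\gamma$. On each of them, $p/4\le p_j\le9p/4$.

We apply Lemma 3.1 with $A=\{1,\dots,j-1\}$. The inequality $h^2\le D$ and the expansion of (3.3) show that the Hellinger speed of $\tilde Q_W$ is at most $\sqrt2\sum_{i<j}d\Lambda_i$. Thus $h^2(\tilde Q_{W'},\tilde Q_W)\le p/2$ on the subarc. By (3.4),
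$$h^2(Q_{W'},Q_W)\le3p/2+3kp\le4kp .$$
So the subarc lies in $\mathcal B(1/p,4k,o,j,W')$.

By the definition of $u$, the subarc splits into at most $M$ pieces on each of which $t/4<1/q_j\le t$ for some $t$. By the definition of $w$, each monotone function $\sqrt{tW(x|j)}$ varies by a bounded amount on such a piece. Hence the subarc contributes at most $CM\sqrt p$ to $\Lambda_j$.

The sum of $\sqrt p$ over all the subarcs is at most $2\nu(\gamma)+\sqrt{C_0}\,\delta$. Moreover $\nu(\gamma)\le\sum_{i<j}\Lambda_i+\sqrt{C_0}\,\delta$. This proves (6.2). $\square$

A small relative Rényi entropy does not imply that the excursion laws from one fixed state are close. The next proof overcomes this by changing the base state along segments in the natural parameter. This is where we need the family to be exponential.

*Proof of Theorem 2.2.* By Lemma 6.2 and Theorem 2.1, it suffices to prove two upper bounds for an arbitrary shrinking family. They are $\mathrm{Len}(\gamma_\varepsilon)=O(\sqrt\varepsilon)$ in type (I), and $\mathrm{Len}(\gamma_\varepsilon)=O(\sqrt\varepsilon\,\log^C(1/\varepsilon))$ in type (II).

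Consider the segment from $\gamma_\varepsilon(0)$ to $\gamma_\varepsilon(t)$, with midpoint $\bar\theta$. The function $\psi(\theta):=D(W_{\bar\theta}\|W_\theta)$ is convex, non-negative and zero at $\bar\theta$. By (2.2) and (2.3), its values at the two ends sum to at most $\varepsilon$. Let $\theta',\theta''$ lie on the same half of the segment, with $\theta'$ nearer to $\bar\theta$. Then

$$
D(W_{\theta'}\|W_{\theta''})=\psi(\theta'')-\psi(\theta')-\nabla\psi(\theta')\cdot(\theta''-\theta')\le\varepsilon .
\tag{6.3}
$$

Each half is covered by the $k$ closed sets $\{\pi(o)\ge1/k\}$. We traverse it as follows. Choose one of these sets that contains both the current point and a later point, and move to the last point of that set. Such a set exists by closedness, and no set is used twice.

The two halves together give points $\gamma^0(t)=\gamma_\varepsilon(0),\ \gamma^1(t),\dots,\gamma^m(t)=\gamma_\varepsilon(t)$ with $m\le2k$. They also give states $o_i$ such that $\pi(o_i)\ge1/k$ at both $\gamma^i(t)$ and $\gamma^{i+1}(t)$. By (6.1) and (6.3),

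$$
h^2\big(Q^{o_i}_{\gamma^i(t)},Q^{o_i}_{\gamma^{i+1}(t)}\big)\le k\varepsilon .
\tag{6.4}
$$

If ties are broken by a fixed ordering of the states, this construction is definable in $\mathbb R_{\rm an,exp}$. By (T1) in that structure, we can split $[0,1]$ into a number of intervals that is bounded uniformly in $\varepsilon$, with the following properties. On each interval, $m$ and the states $o_i$ are constant, and every $\gamma^i$ is $C^1$. In addition, $\gamma^{i+1}$ satisfies the monotonicity and ordering assumptions of Lemma 6.3 with base state $o_i$.

Fix one interval. By (6.1), the laws $Q^{o_i}$ along $\gamma^i$ have Hellinger diameter at most $\sqrt k\,\mathrm{Len}(\gamma^i)$. By (6.4), those along $\gamma^{i+1}$ have diameter at most $\sqrt k\,(\mathrm{Len}(\gamma^i)+2\sqrt\varepsilon)$. Lemma 6.3 now gives
$$\mathrm{Len}(\gamma^{i+1})\le CM^k\big(\mathrm{Len}(\gamma^i)+\sqrt\varepsilon\big),$$
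where $M$ is the largest of its values over these curves. Since $\gamma^0$ is constant, induction and summation over the intervals give $\mathrm{Len}(\gamma_\varepsilon)\le CM^{2k^2}\sqrt\varepsilon$.

In type (I), $M$ is bounded. In type (II), (T3) shows that $\gamma_\varepsilon$ lies in a box $\max_a|\theta^a|\le C\log(1/\varepsilon)$ for small $\varepsilon$. All the segments lie in the same box. The minimum of all the $p_j$ over this box and over all base states is a positive tame function of $\varepsilon$. So it is at least a power of $\varepsilon$. Since $u(n,L)\le L^2n$, we obtain $M=O(\log(1/\varepsilon))$. $\square$

### 6.3. One-parameter families

*Proof of the first part of Corollary 2.3.* The function $\phi''$ is a positive tame function of $e^\theta$. It is integrable in $\theta$, because $\phi'$ is bounded. By (T3), there are $b_+,b_->0$ such that $\phi''(\theta)\asymp e^{-b_\pm|\theta|}$ on the two half-lines.

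For $\theta<\theta'$, let $\theta_0$ be the point of $[\theta,\theta']$ nearest to $0$, and put $l:=\min(1,\theta'-\theta)$. Then
$$\int_\theta^{\theta'}\sqrt{\phi''(v)}\,dv\le Cl\sqrt{\phi''(\theta_0)},$$
whereas
$$D_{1/2}(W_\theta\|W_{\theta'})=\int_\theta^{\theta'}\min(v-\theta,\theta'-v)\,\phi''(v)\,dv\ge cl^2\phi''(\theta_0).$$
So each monotone piece of a curve in a shrinking family has length $O(\sqrt\varepsilon)$. The number of pieces is bounded by (T1), and Theorem 2.2 gives type (I). $\square$

## 7. Examples

### 7.1. Prescribed support

*Proof of Theorem 2.4.* We begin with the upper bounds. Let $W\in\mathcal B(n,L,o,j,V)$. The stationary flow $\pi(x')W(x|x')$ is a non-negative combination of simple cycles. The weights of the cycles through $o$ sum to $\pi(o)\ge1/L$. So there is a cycle $O$ through $o$ all of whose transition probabilities are at least $c/L$. Put $c_L:=(c/L)^k$.

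If $j\in O$, then $q_j\ge c_L$. Otherwise, let $S_j$ be the strongly connected component of $j$ in $G$ with the vertices of $O$ removed. After a transition from $j$ to a state outside $S_j$, the chain meets $O$ before it can return to $j$. It can then follow $O$ to $o$. Hence

$$
q_j\ge c_L\sum_{x\notin S_j}W(x|j).
\tag{7.1}
$$

If $G$ has no two disjoint cycles, this sum equals $1$. Then $u$ and $w$ are bounded for each $L$, and the type is (I).

If the condition stated for type (III) fails, at most one edge from $j$ stays in $S_j$. When $1/q_j>t/4$, (7.1) shows that each $\sqrt{tW(x|j)}$ is within $2/\sqrt{c_L}$ of $0$ or of $\sqrt t$. This also holds when $j\in O$, since then $t<4/c_L$. Thus $w$ is bounded for each $L$, and the type is (I) or (II).

For the lower bounds, let $O$ be a cycle. Let $S$ be a strongly connected subgraph that has at least one edge and is disjoint from $O$. Take $o\in O$ and $j\in S$. Let $U$ be a transition matrix with support $S$ whose non-zero entries are at least $1/(2k)$.

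For $b\in[1/n,1/2]$, define $W$ as follows. On $O$, follow the cycle with probability $1-1/n$. On $S$, follow $U$ with probability $1-b$. In all other cases, choose an outgoing edge of $G$ uniformly. Then $W\in\mathcal W_G$.

Shortest paths from $O$ to $S$ and from $S$ to $O$ have no interior vertex in $O\cup S$. These paths give $p_j\ge c/n$ and $q_j\ge cb$. An excursion differs from $O$ with probability at most $k/n$, and the mean return time to $j$ under $U$ is bounded. These facts give $p_j\le k/n$ and $q_j\le Cb$.

From any state, $o$ is reached within $3k$ steps with probability at least $cb$. So the mean excursion length is at most $k+C/(nb)\le C$. All these matrices therefore lie in one set $\mathcal B(n,L,o,j,V)$, with $L$ independent of $n$.

Varying $b$ gives $\Gamma(n,L)\ge c\log n$, so (4.3) excludes type (I). If $S$ has more edges than vertices, choose $j$ with two outgoing edges in $S$. Fix $b=1/n$ and vary $U_j$. This gives $\Gamma(n,L)\ge c\sqrt n$, and hence type (III). $\square$

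### 7.2. Two-parameter families

*Proof of the second part of Corollary 2.3.* Independent sequences on three letters satisfy $q_j\ge\pi(o)$, so they have type (I). The positive two-state matrices have type (II), by Theorem 2.4.

For type (III), take the states $0,1,2$ and the edge weights

$$
0\to0:\ y,\qquad0\to1:\ z^2,\qquad1\to0:\ z^2,\qquad1\to1:\ 1,\qquad1\to2:\ z,\qquad2\to1:\ 1 .
$$

Their Perron–Frobenius normalizations form an exponential family with natural parameter $(\log y,\log z)$. The eigenvalue $\lambda>y$ is determined by
$$\frac1\lambda+\frac z{\lambda^2}+\frac{z^4}{\lambda(\lambda-y)}=1 .$$
For small $z$, choose $\lambda>1$ with $\lambda^2=\lambda+z+z^2$, and put $y=\lambda(1-z^2)$. Then
$$W(1|0)=z^2,\qquad W(0|1)=z^2/\lambda^2,\qquad W(2|1)=z/\lambda^2 .$$
Let $o=0$, $j=1$ and $n^{-1/2}\le z\le2n^{-1/2}$. These matrices lie in one set $\mathcal B$ with bounded $L$, and $q_j\asymp1/n$. The quantity $\sqrt{W(2|1)}$ runs through an interval of length of order $n^{-1/4}$. So $\Gamma(n,L)\ge cn^{1/4}$, and (4.3) gives type (III). $\square$

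### 7.3. Intermediate orders

*Proof of Proposition 2.5.* Take the symmetric transition matrices on $\{0,1,2\}$ with

$$
W(1|0)=W(2|0)=a,\qquad W(2|1)=\frac14+\frac y8\sqrt a\,e^{f(1/a)},\qquad0<a<\frac14,\quad|y|<1 .
$$

They are positive, because $\sqrt a\,e^{f(1/a)}\le1$. The stationary distribution is uniform, so $p_j=q_j$ for every base state.

For the lower bound, take $a=1/n$, $o=0$ and $j=1$. As $y$ varies, the matrices lie in one set $\mathcal B$ with $L=4$, and they have at least $ce^{f(n)}$ labels. Thus (4.3) and Lemma 5.1 give $nR_n\ge c(1+f(n))$.

For the upper bound, first let $j=o$ or $\{o,j\}=\{1,2\}$. Then $q_j\ge1/8$, and the number of labels is bounded. In the other cases $a\le p_j=q_j\le2a$. On $\mathcal B$, the entry $s$ then takes $O(\log2L)$ values, and $1/a\le2Ln$. Each $\sqrt{W(x|j)}$ differs from a constant by $O(\sqrt a\,e^{f(1/a)})$. Hence
$$\Gamma(n,L)\le C\log(2L)\,e^{3f(2Ln)} .$$
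Since $f(2Ln)\le f(n)+\frac12\log(2L)$, (4.2) gives $nR_n\le C(1+f(n))$. $\square$

## 8. Conclusion

For stationary finite chains, an infinite tame family has one of only three minimax orders for prediction. The order $1/n$ fails exactly when a state that is first reached after about $n$ steps can still behave in unboundedly many distinguishable ways. Uncertainty about the length of the stay there costs a factor $\log\log n$. Uncertainty about the transitions during the stay costs a factor $\log n$. In an exponential family, the potential function decides which case occurs.

We have not determined the leading constants or their dependence on the number of states. Non-stationary initial distributions and hidden Markov models are also outside the scope of these theorems.

## Appendix A. Relation with existing results

The order for all two-state chains is due to Falahatgar, Orlitsky, Pichapati and Suresh [4]. Hao, Orlitsky and Pichapati [6] extended the lower bound to more states. Han, Jana and Wu [5] found the order for all $k$-state chains, including its dependence on $k$. They also treated higher-order chains and reversible chains with a prescribed spectral gap. For fixed $k$, the orders for the full families agree with Theorem 2.4 for complete graphs with loops. Recent papers study prediction when the stationary distribution is known [14], and estimation without mixing assumptions under a Rényi loss of order $1/2$ [15]. To our knowledge, no classification for general families, and no criterion in terms of the potential function, has been given before.

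Several ideas used above come from these and other works. The lower bounds of [4, 5, 6] already use a chain that enters a new state shortly before the end of the sample. The family in Section 7.3 is a modification of the three-state construction of [5]. The averaging step in Section 4.2 is the reduction from prediction to compression of Yang and Barron [13], in the stationary form of [5]. Describing risk by a local entropy goes back to Le Cam and Birgé, and Section 4.3 is a list version of Fano's argument. Formulas (2.2)–(2.4) belong to the geometry of [7, 10, 11].

The new steps are the two-sided bound by labels of rare states (Theorem 4.1), its reduction to the definable functions $u$ and $w$ (Proposition 5.2), and the comparison with the Fisher length (Section 6).
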